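# How Many Lags Does the Adaptive LASSO Select in ARDL Models with Heavy-Tailed GARCH Innovations?

Claude

*Autonomous unpublished manuscript*

JEL: C22.

Keywords: ARDL, GARCH, adaLASSO, BIC, heavy tails, common factors, dynamic multipliers.

**Abstract:** We determine the model selected by the BIC-tuned adaptive LASSO in an ARDL regression whose GARCH errors have tail index between two and four. Up to a bounded number of regressors, it consists of the first $c_1\log T-c_2\log\log T$ lags of the dependent variable and of every relevant exogenous series, whatever the true lag orders. Both constants are explicit and depend only on the GARCH recursion. The spurious lags form a common factor, which cancels from the dynamic multipliers. As a result, the procedure estimates the multipliers at rate $(T/\log T)^{1/2}$, polynomially faster than least squares on the true model.

## 1. Introduction

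We study the adaptive LASSO (adaLASSO) of Zou (2006), tuned by the BIC, in autoregressive distributed lag (ARDL) models whose GARCH errors have a finite variance but an infinite fourth moment.

Medeiros and Mendes (2017) give conditions on deterministic penalties under which the adaLASSO recovers the true ARDL model and behaves like the oracle, that is, like ordinary least squares (OLS) on the relevant regressors. Their assumptions admit errors with fewer than four moments, and in practice they choose both penalties by the BIC. We ask which model the BIC delivers for such errors, and whether the oracle is then the right benchmark.

Let the conditional variance have tail index $\tau\in(1,2)$. We show that the procedure keeps
$$\frac{(2-\tau)\log T-\tau\log\log T}{2\log(1/\rho_*)}+O_p(1)$$
lags of the dependent variable and of each relevant series, and only $O_p(1)$ other regressors. For GARCH(1,1) errors, $\rho_*=\mathbb E(\alpha_1v_0^2+\pi_1)^{\tau/2}$. Selection is therefore inconsistent. Yet the error in the estimated dynamic multipliers is $O_p\{(\log T/T)^{1/2}\}$, while that of the oracle has the larger exact order $T^{1/\tau-1}$.

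The closest earlier results concern a fixed number of lags. Davis and Mikosch (1998), Mikosch and Stărică (2000) and Basrak et al. (2002) obtain stable limits for sample autocovariances of such errors. Lange (2011) and Zhang and Ling (2015) derive the resulting slow rate of OLS in autoregressions. These results already indicate that the BIC will overfit, but they do not say where the overfitting stops. That requires matching upper and lower bounds at lags of order $\log T$, which we prove here.

The literature on selection covers other regimes. BIC tuning is consistent in regressions with independent errors (Wang et al., 2009), and even the AIC is consistent in autoregressions with independent errors of infinite variance (Knight, 1989). Bardet et al. (2020) use quasi-likelihoods that model the variance. The LASSO theory of Masini et al. (2022) and Adamek et al. (2023), and the prediction error expansions of Huang et al. (2023), assume more than four moments. To our knowledge, neither the lag count nor the comparison with the oracle has been obtained before. The lag count also appears to be new for ordinary BIC order selection.

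Section 2 sets out the model and Section 3 states the results. Section 4 works out an example and Section 5 concludes. The proofs are in the appendices.

## 2. Model and Main Assumptions

Let $L$ be the lag operator and let $\{y_t\}$ be the stationary solution of
$$\phi(L)y_t=\sum_{i=1}^r\theta_i(L)z_{it}+\varepsilon_t,\qquad \phi(0)=1,\tag{1}$$
$$\varepsilon_t=\sqrt{h_t}\,v_t,\qquad h_t=\alpha_0+\sum_{i=1}^l\alpha_i\varepsilon_{t-i}^2+\sum_{i=1}^m\pi_ih_{t-i}.\tag{2}$$
The vector $z_t$ contains $d_z\ge r\ge0$ series, and we put $\theta_i=0$ for $i>r$. The $n=p+(p+1)d_z$ candidate regressors are $x_t=(y_{t-1},\dots,y_{t-p},z_t',\dots,z_{t-p}')'$. We observe $(y_t,x_t)$ for $t=1,\dots,T$ and write (1) as $y_t=\beta_0'x_t+\varepsilon_t$. Every $\beta\in\mathbb R^n$ corresponds in this way to a collection of lag polynomials.

We write $\|\cdot\|$ for the Euclidean or operator norm, $|\cdot|_1$ and $|\cdot|_\infty$ for the usual vector norms, and $|\cdot|_0$ for the number of non-zero entries. The norm of a power series is that of its coefficient sequence. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. For a random variable, $\|\cdot\|_d$ is the $L^d$ norm. The positive constants $c$ and $C$ do not depend on $T$ and may change from line to line.

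**Assumption** (Data Generating Process).

- **(A1)** The number $r$ and the polynomials $\phi,\theta_1,\dots,\theta_r$ are fixed. The polynomials are non-zero and have degree at most $q_0$, and $\phi$ has no root in the closed unit disc.
- **(A2)** $z_t=\sum_{j\ge0}\Psi_j\eta_{t-j}$, where the $\eta_t$ are i.i.d., have mean zero and are independent of $\{v_t\}$. Moreover, $\max_{\|b\|=1}\|b'\eta_0\|_4\le C$ and $\|\Psi_j\|\le C\kappa^j$ for a fixed $\kappa<1$.
- **(A3)** The process (2) does not depend on $T$. The $v_t$ are i.i.d. with mean zero, unit variance, a finite fourth moment and a density that is positive near zero. The coefficients are non-negative, $\alpha_0,\alpha_1,\pi_1>0$, and $\sum_{i\ge1}\alpha_i+\sum_{i\ge1}\pi_i<1$.
- **(A4)** For some $\tau\in(1,2)$, $cx^{-\tau}\le\Pr(h_0>x)\le Cx^{-\tau}$ for all $x\ge1$.
- **(A5)** $p/\log T\to\infty$ and $n\le T^\xi$ for some $\xi<(\tau-1)/(\tau+1)$.
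- **(A6)** $\Sigma=\mathbb E(x_0x_0')$ is invertible and $\|\Sigma^{-1}\|_\infty\le C$.

For Gaussian or Student $v_t$, the variable $h_0$ has a Pareto tail (Basrak et al., 2002), so (A4) only locates its index. In the GARCH(1,1) case, under (A3), it is equivalent to $\mathbb E(\alpha_1v_0^2+\pi_1)^2>1$ (Goldie, 1991). For these errors, Theorem 1 of Medeiros and Mendes (2017) requires $n=o(T^{(\tau-1)/4})$, so (A5) allows more candidates. On the other hand, we keep the true model fixed and take $z_t$ to be strictly exogenous.

Assumption (A6) holds if $d_z$ is bounded and the spectral density of $z_t$ is uniformly positive definite. In that case $\Sigma$ is well conditioned, and the geometric decay of its entries passes to its inverse (Jaffard, 1990). It therefore also holds if $z_t$ consists of independent blocks of this kind. In all cases $\|\Sigma\|\le C$, because $(y_t,z_t')'$ has a bounded spectral density.

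### 2.1. The moment function of the GARCH recursion

Put $A_i(t)=\alpha_iv_t^2+\pi_i$, with missing coefficients set to zero. Then $h_t=\alpha_0+\sum_{i\ge1}A_i(t-i)h_{t-i}$. Give the step from time $t$ to time $t+i$ the weight $A_i(t)$, and give a path the product of the weights of its steps. Let $G(t,t')$ be the total weight of all increasing paths from $t$ to $t'$, with $G(t,t)=1$. Iterating the recursion gives
$$h_t=\alpha_0\sum_{j\ge0}G(t-j,t).\tag{3}$$
For $0\le d\le2$, define
$$\rho(d)=\lim_{k\to\infty}\{\mathbb E\,G(0,k)^d\}^{1/k},\qquad\rho_*=\rho(\tau/2).$$
Lemma 2 shows that the limit exists, that $\rho(\tau)=1$ and that $0<\rho_*<1$. For GARCH(1,1), $\rho(d)=\mathbb E(\alpha_1v_0^2+\pi_1)^d$.

## 3. Results

Let $\mathrm{RSS}(\beta)=\sum_{t=1}^T(y_t-\beta'x_t)^2$ and consider the criterion
$$\mathrm{IC}(\beta)=T\log\{\mathrm{RSS}(\beta)/T\}+a_T|\beta|_0,\qquad\log T\le a_T=o(T^{2/\tau-1}).\tag{4}$$
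The BIC is the case $a_T=\log T$. The initial estimator $\widehat\beta_I$ minimizes IC along the LASSO path, and $\widehat\beta$ minimizes IC along the adaLASSO path. These paths are, respectively,
$$\arg\min_\beta\{\mathrm{RSS}(\beta)+\lambda|\beta|_1\},\qquad\arg\min_\beta\Big\{\mathrm{RSS}(\beta)+\lambda\sum_j|\beta_j|/|\widehat\beta_{I,j}|\Big\},\qquad\lambda\ge0.$$
Regressors with $\widehat\beta_{I,j}=0$ are excluded from the second step, and ties are broken arbitrarily. Write $\widehat S$ for the support of $\widehat\beta$ and $\widehat\phi,\widehat\theta_i$ for its lag polynomials. Define
$$H_T=\frac{(2-\tau)\log T-\tau\log a_T}{2\log(1/\rho_*)},$$
$$S_T=\{y_{t-k}:1\le k\le H_T\}\cup\{z_{i,t-k}:i\le r,\ 0\le k\le H_T\}.$$
Under (4), $H_T\to\infty$.

**Theorem 1.** *Assume (A1)–(A6) and (4).*

1. *The symmetric difference $\widehat S\,\triangle\,S_T$ has $O_p(1)$ elements. In particular, $|\widehat S|=(r+1)H_T+O_p(1)$.*
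2. *There is a random polynomial $\widehat c$, with $\widehat c(0)=1$ and $|\widehat c-1|_1=O_p(T^{1/\tau-1})$, such that*
$$\|\widehat\phi-\widehat c\,\phi\|^2+\sum_{i=1}^{d_z}\|\widehat\theta_i-\widehat c\,\theta_i\|^2=O_p(a_T/T).$$

The formula for $H_T$ has a simple reading. The sum $\sum_t\varepsilon_t\varepsilon_{t-k}$ is dominated by a few volatility clusters and has size $(T\rho_*^k)^{1/\tau}$, as long as this exceeds $T^{1/2}$. Fitting this apparent autocorrelation lowers the RSS by about $(T\rho_*^k)^{2/\tau}/T$, which equals $a_T$ at $k=H_T$. An ARDL equation absorbs error autocorrelation through a common factor (Hendry and Mizon, 1978). This is why the relevant series acquire lags and the irrelevant ones do not.

The same count holds without shrinkage.

**Corollary 1.** *Under the same assumptions, let $\widehat B$ minimize $T\log(\mathrm{RSS}_B/T)+a_T|B|$ over any family of subsets that has $S_T$ as a member, where $\mathrm{RSS}_B$ comes from OLS on $B$. Then $|\widehat B\,\triangle\,S_T|=O_p(1)$. In particular, when $d_z=0$, the autoregressive order selected from $\{0,\dots,p\}$ is $H_T+O_p(1)$.*

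The dynamic multipliers are the coefficients of $\mu_i(L)=\theta_i(L)/\phi(L)$. Let $\widehat\mu_i=\widehat\theta_i/\widehat\phi$, and let $\widetilde\mu_i$ be the same ratio computed from OLS on the support of $\beta_0$. The loss $\|\widehat\mu-\mu\|^2=\sum_i\|\widehat\mu_i-\mu_i\|^2$ covers all series and all horizons. We write $X_T\asymp_pb_T$ if both $X_T/b_T$ and $b_T/X_T$ are $O_p(1)$.

**Theorem 2.** *Assume (A1)–(A6) and (4).*

1. *$\|\widehat\mu-\mu\|=O_p\{(a_T/T)^{1/2}\}$. The long-run multipliers satisfy $\max_i|\widehat\mu_i(1)-\mu_i(1)|=O_p\{(a_T\log T/T)^{1/2}\}$.*
2. *If $r\ge1$, $\phi$ is not constant, and no root is common to all of $\phi,\theta_1,\dots,\theta_r$, then $\|\widetilde\mu-\mu\|\asymp_pT^{1/\tau-1}$. Consequently,*
$$\frac{\|\widehat\mu-\mu\|}{\|\widetilde\mu-\mu\|}=O_p\big(a_T^{1/2}T^{1/2-1/\tau}\big)=o_p(1).$$

Any consistent selection rule followed by OLS inherits the rate of the oracle, and so loses to the BIC by a power of $T$. Long lags are known to protect impulse responses against local misspecification (Montiel Olea et al., 2024). Here they help although the short model is correct. The comparison is with unweighted least squares, and says nothing against estimators that weight by volatility, such as that of Ziel (2016).

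## 4. An Example

Let $y_t=\phi_1y_{t-1}+\theta z_{1t}+\varepsilon_t$, with $0<|\phi_1|<1$, $\theta\ne0$, i.i.d. standard normal $z_t$ and GARCH(1,1) errors. If $v_t$ is standardized Student with five degrees of freedom, (A4) reads
$$(\alpha_1+\pi_1)^2+8\alpha_1^2>1.$$
The designs tabulated by Medeiros and Mendes (2017), $(\alpha_1,\pi_1)=(0.1,0.8)$ and $(0.05,0.9)$, give $0.89$ and $0.9225$. They lie outside our range, while the nearby pair $(0.1,0.87)$ gives $1.0209$ and lies inside it.

Suppose that $\tau=3/2$. The true model has two regressors, whereas the BIC-tuned adaLASSO selects
$$\frac{\log T-3\log\log T}{-2\log\mathbb E(\alpha_1v_0^2+\pi_1)^{3/4}}+O_p(1).$$
It estimates the long-run multiplier $\theta/(1-\phi_1)$ with error $O_p(T^{-1/2}\log T)$. Since $y_{t-1}$ and $z_{1t}$ are uncorrelated, the proof of Theorem 2 shows that the oracle's error has exact order $T^{-1/3}$ for $\phi_1$ and smaller order for $\theta$. Its error for the long-run multiplier therefore has exact order $T^{-1/3}$.

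These statements are asymptotic. The remainder terms depend on the parameters, and we do not assess their size in finite samples.

## 5. Conclusions

When GARCH errors have tail index between two and four, the BIC-tuned adaLASSO selects a deterministic model of logarithmic size, up to a bounded number of regressors. The additional lags filter out the sample autocorrelation created by volatility clusters, so the multipliers are estimated faster than by the oracle. We have not treated the boundary $\tau=2$, errors with infinite variance, or more candidates than observations.

## Appendix A. Proofs of Theorems 1 and 2

Throughout the appendices, (A1)–(A6) and (4) hold and $T$ is large. Put $\sigma^2=\mathbb E\varepsilon_0^2$ and $H=\lfloor H_T\rfloor$. Let $N$ be the smallest integer with $\max\{\rho(1),\rho_*\}^N\le T^{-2}$, so that $H\le N\asymp\log T$. For $k\ge0$, define
$$U_k=\sum_{t=1}^T\varepsilon_t\varepsilon_{t-k},\qquad s_k=(T\rho_*^k)^{1/\tau},\qquad w_k=s_k+T^{1/2}.$$
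By ergodicity, $U_0/T\to\sigma^2$. The sequence $w_k$ is decreasing, and
$$(Ta_T)^{1/2}\le s_H\le C(Ta_T)^{1/2},\qquad w_N\le2T^{1/2},\qquad w_jw_k\le CT^{1/\tau}w_{j+k}.\tag{5}$$
Assumption (A5) gives $\xi<1/3$ and $\xi<1-1/\tau$. In particular, $na_T/T\to0$.

Let $\widehat c_1,\dots,\widehat c_N$ be the OLS coefficients of $\varepsilon_t$ on $\varepsilon_{t-1},\dots,\varepsilon_{t-N}$. Put $\widehat c(L)=1-\sum_{k=1}^N\widehat c_kL^k$ and $e_t=\widehat c(L)\varepsilon_t$. Multiplying (1) by $\widehat c(L)$ gives
$$y_t=x_t'\beta^*+e_t,$$
where $\beta^*$ has lag polynomials $\widehat c\phi$ and $\widehat c\theta_i$. We compare $\widehat\beta$ with $\beta^*$ by means of a deterministic lemma.

**Lemma 1.** *Let $\Gamma$ be a positive definite $n\times n$ matrix, let $b^\circ$ be supported on a set $S$ of size $k\ge1$, and let $g\in\mathbb R^n$ and $\omega>0$. With $u=b-b^\circ$, put*
$$Q(b)=u'\Gamma u-2g'u,\qquad J(b)=\omega^{-1}\log\{1+\omega Q(b)\}+|b|_0.$$
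*Suppose that, for some $R\ge1$:*

- *(i) $\|\Gamma\|\le R$ and $\|\Gamma^{-1}\|_\infty\le R$;*
- *(ii) $(g'u)^2\le\{\tfrac34|\operatorname{supp}(u)\setminus S|+R\}\,u'\Gamma u$ for all $u$;*
- *(iii) $\sum_{j\in S}\min\{1,(b_j^\circ)^{-2}\}\le R$.*

*Let $b^I$ minimize $J$ among the minimizers of $Q(b)+2\lambda|b|_1$, $\lambda\ge0$. Let $\widehat b$ minimize $J$ among the minimizers of $Q(b)+2\lambda\sum_j|b_j|/|b_j^I|$, $\lambda\ge0$. There are $\omega_0>0$ and $C$, depending only on $R$, such that $\omega n\le\omega_0$ implies*
$$\|\widehat b-b^\circ\|^2+|\operatorname{supp}(\widehat b)\,\triangle\,S|\le C.$$

*Proof.* Constants in this proof depend only on $R$. By (i) and symmetry, $\|u\|^2\le R\,u'\Gamma u$. By (ii), $|g|_\infty+\|g_S\|\le C$. By (iii), for each $A\ge1$, at most $AR$ indices $j\in S$ have $(b_j^\circ)^2\le A$. Let $n_+=|\operatorname{supp}(b)\setminus S|$ and $n_-=|S\setminus\operatorname{supp}(b)|$. Then
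$$n_-\le AR+\|u\|^2/A,\qquad A\ge1.\tag{6}$$

*Step 1: a lower bound for $J$.* By (ii), $Q\ge-(n+R)$, so $\omega Q\ge-0.1$ if $\omega_0$ is small. If also $J(b)\le0.1/\omega$, the logarithmic term in $J(b)$ equals $Q(b)$ times a factor in $[0.9,1.1]$. Condition (ii) gives
$$Q(b)\ge0.1\,u'\Gamma u-\tfrac{10}9(\tfrac34n_++R).$$
Since $|b|_0=k+n_+-n_-$, it follows that $J(b)\ge k+0.09\,u'\Gamma u+n_+/12-n_--2R$. Taking $A=50R$ in (6), we obtain
$$J(b)\ge k+c(\|u\|^2+n_++n_-)-C.\tag{7}$$
We apply (7) only to vectors with $J(b)\le Cn$, which is allowed when $\omega_0$ is small. In the other direction, $J(b)\le Q(b)+|b|_0$ always.

*Step 2: the initial estimator.* We first use the usual LASSO argument (Bickel et al., 2009) at $\lambda=2|g|_\infty+1$. Comparing the solution $b$ with $b^\circ$ gives $Q(b)\le2\lambda(|u_S|_1-|u_{S^c}|_1)$, and hence $u'\Gamma u\le3\lambda|u_S|_1$. Thus $\|u\|^2\le Ck$ and $Q(b)\le Ck$. The first-order conditions give $|(\Gamma u)_j|\ge1$ on the support of $b$, so $|b|_0\le Ck$.

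It follows that $J(b^I)\le Ck$. By (7), $u^I=b^I-b^\circ$ satisfies $\|u^I\|^2\le Ck$. We claim that
$$|u^I|_\infty\le D\tag{8}$$
for a constant $D\ge1$. This is immediate if $k$ is below any given constant. For larger $k$, (6) with $A=k^{1/2}$ shows that $|b^I|_0\ge k/2$.

If $\lambda_I$ is the selected penalty, then $|(\Gamma u^I-g)_j|\le\lambda_I$ for all $j$, with equality on the support of $b^I$. Hence $\lambda_I\le|g|_\infty+\|\Gamma u^I\|(k/2)^{-1/2}\le C$. Now (i) gives $|u^I|_\infty\le R(|g|_\infty+\lambda_I)$, which proves (8).

*Step 3: the adaptive step.* Let $S_1=\{j\in S:|b_j^\circ|\ge2D\}$, and let $\bar b$ equal $b^\circ$ on $S_1$ and zero elsewhere. By (iii) and (8),
$$\|\bar b-b^\circ\|\le C,\qquad\sum_{j\in S_1}(b_j^I)^{-2}\le4R,\qquad|b_j^I|\le3D\quad(j\notin S_1).$$
Thus $\bar b$ is feasible in the second step and $Q(\bar b)\le C$. The vector $\bar g=g-\Gamma(\bar b-b^\circ)$ satisfies $|\bar g|_\infty+\|\bar g_S\|\le C$.

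Let $b$ be the second-step solution at $\lambda=3D(|\bar g|_\infty+1)$, and put $\bar u=b-\bar b$. Then $Q(b)-Q(\bar b)=\bar u'\Gamma\bar u-2\bar g'\bar u$. Comparison with $\bar b$ gives
$$Q(b)-Q(\bar b)+2(|\bar g|_\infty+1)|\bar u_{S_1^c}|_1\le2\lambda\sum_{j\in S_1}|\bar u_j|/|b_j^I|\le C\|\bar u\|.$$
Hence $\bar u'\Gamma\bar u\le C\|\bar u\|$, so $\|\bar u\|\le C$ and $Q(b)\le C$. At every active $j\notin S_1$, the first-order condition gives $|(\Gamma\bar u)_j|\ge1$. Therefore $|b|_0\le k+C$ and $J(\widehat b)\le J(b)\le k+C$. The lemma follows from (7). □

*Proof of Theorem 1.* Let $\beta^\circ$ equal $\beta^*$ on $S_T$ and zero elsewhere. Lemma 5 gives $\|\beta^\circ-\beta^*\|^2=O_p(a_T/T)$ and $\|\beta^\circ-\beta_0\|=o_p(1)$. With Lemma 6(1), this implies $\widehat\sigma^2=\mathrm{RSS}(\beta^\circ)/T\to\sigma^2$ in probability.

Rescale all coefficient vectors by $b=(T/a_T)^{1/2}\beta/\widehat\sigma$, and set
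$$S=S_T,\qquad\Gamma=\frac1T\sum_tx_tx_t',\qquad g=\frac{\sum_tx_t(y_t-x_t'\beta^\circ)}{\widehat\sigma(Ta_T)^{1/2}},\qquad\omega=\frac{a_T}T.$$
Then $\mathrm{RSS}(\beta)=T\widehat\sigma^2\{1+\omega Q(b)\}$ and $\mathrm{IC}(\beta)=T\log\widehat\sigma^2+a_TJ(b)$. Our estimators are therefore those of Lemma 1, and $\omega n\to0$.

We check the hypotheses with $R=O_p(1)$. Condition (i) follows from (A6), Lemma 6(1) and a Neumann series. The vector $g$ is within distance $O_p(1)$ of $\sum_tx_te_t/\{\widehat\sigma(Ta_T)^{1/2}\}$, so (ii) follows from Lemma 6 and $0.7<3/4$. Condition (iii) is Lemma 5(3). Lemma 1 now gives part 1 and $\|\widehat\beta-\beta^*\|^2=O_p(a_T/T)$. With Lemma 5(1), this is part 2. □

*Proof of Corollary 1.* Let $b_B$ be the rescaled OLS estimator on $B$. The rescaled criterion is $J(b_B)+|B\setminus\operatorname{supp}(b_B)|$. At $B=S_T$ it is at most $|S_T|$, because $Q(b_{S_T})\le0$. The same bound holds at $\widehat B$. By (7), both $|\operatorname{supp}(b_{\widehat B})\triangle S_T|$ and $|\widehat B\setminus\operatorname{supp}(b_{\widehat B})|$ are $O_p(1)$. □

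*Proof of Theorem 2.* Write $\widehat\phi=\widehat c\phi+\delta_0$ and $\widehat\theta_i=\widehat c\theta_i+\delta_i$. By Theorem 1, the collection $\delta$ has squared norm $O_p(a_T/T)$ and $O_p(N)$ non-zero coefficients. Hence $|\delta|_1=O_p\{(a_T\log T/T)^{1/2}\}$, and $\widehat\phi\to\phi$ in probability uniformly on the closed unit disc. The factor $\widehat c$ cancels from the numerator of
$$\widehat\mu_i-\mu_i=\frac{\delta_i\phi-\theta_i\delta_0}{\phi\,\widehat\phi}.\tag{9}$$
Part 1 follows from Parseval's identity and from evaluation at one.

For part 2, let $\delta$ instead be the error of the oracle. Its Gram matrix converges to a positive definite matrix of fixed size. So $\|\delta\|$ is comparable to $T^{-1}$ times the norm of the vector of scores $\sum_tx_{tj}\varepsilon_t$, $j\in\operatorname{supp}(\beta_0)$.

The scores of exogenous regressors have variance $O(T)$. If $1/\phi(L)=\sum_j\psi_jL^j$, Lemma 3 and (5) give
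$$\sum_t\varepsilon_ty_{t-k}=\sum_{j=k}^N\psi_{j-k}U_j+O_p(T^{1/2}).$$
Since $\psi_0=1$, Lemmas 3 and 4 show that this is $\asymp_pT^{1/\tau}$. At least one lag of $y$ is relevant, so $\|\delta\|\asymp_pT^{1/\tau-1}$.

Identity (9) also holds for the oracle. It remains to show that the finite-dimensional linear map $\delta\mapsto(\delta_i\phi-\theta_i\delta_0)_{i\le r}$ is injective. If its value is zero, then $\phi$ divides every $\theta_i\delta_0$. As there is no common root, $\phi$ divides $\delta_0$. But $\deg\delta_0\le\deg\phi$ and $\delta_0(0)=0$. Thus $\delta_0=0$, and then every $\delta_i=0$. □

## Appendix B. Properties of $h_t$ and $\varepsilon_t$

The next lemma uses approximate multiplicativity, a standard device for products of non-negative matrices; compare Feng and Lau (2002).

**Lemma 2.** *There is a constant $K$ such that:*

1. *for $t_0\le t_1\le t_2$, $\;G(t_0,t_1)G(t_1,t_2)\le G(t_0,t_2)\le KG(t_0,t_1)G(t_1,t_2)$;*
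2. *for $0\le d\le2$, $\rho(d)\in(0,\infty)$ exists and $K^{-d}\rho(d)^k\le\mathbb EG(0,k)^d\le\rho(d)^k$;*
3. *$\rho(0)=\rho(\tau)=1$, and $\rho<1$ on $(0,\tau)$;*
4. *$\vartheta:=\rho(\tau/4)\rho(3\tau/4)/\rho_*<1$.*

*Proof.* (1) The left side is the total weight of the paths that visit $t_1$. Any other path jumps over $t_1$, and we replace that jump by unit steps. Since $A_i(t)\le CA_1(t)$ and $A_1(t)\ge\pi_1$, the new weight is at least $c$ times the old one. Each new path comes from at most $\max(l,m)^2$ old ones, which gives the upper bound.

(2) The variable $G(t_0,t_1)$ depends only on $v_{t_0},\dots,v_{t_1-1}$, so the two factors in (1) are independent. Hence $\mathbb EG(0,k)^d$ is supermultiplicative in $k$, and $K^d\mathbb EG(0,k)^d$ is submultiplicative. Fekete's lemma gives the claim.

(3) By Hölder's inequality, $\log\rho$ is convex, and so it is continuous on $(0,2)$. For $1\le d\le2$, equation (3) and part (2) show that $\mathbb Eh_0^d<\infty$ if and only if $\rho(d)<1$. One direction is Minkowski's inequality, and the other uses $(\sum G)^d\ge\sum G^d$. By (A4), $\rho<1$ on $[1,\tau)$ and $\rho(\tau)\ge1$. Continuity and convexity complete the argument.

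(4) By convexity, $\rho(\tau/4)$ and $\rho(3\tau/4)$ are at most $\rho_*^{1/2}$. Suppose that both equal $\rho_*^{1/2}$. The first four moments of $Y_k=G(0,k)^{\tau/4}$ are then of exact order $\rho_*^{k/2}$, $\rho_*^k$, $\rho_*^{k/2}$ and $1$.

A non-negative variable with mean bounded below and second moment bounded above lies in a fixed interval $[c,C]$ with probability at least $c$, by the Paley–Zygmund and Markov inequalities. Apply this to $\rho_*^{-k/2}Y_k$, and then to $\rho_*^{k/2}Y_k$ under the measure with density $Y_k^2/\mathbb EY_k^2$. We obtain
$$\Pr(c\le\rho_*^{-k/2}Y_k\le C)\ge c,\qquad\Pr(c\le\rho_*^{k/2}Y_k\le C)\ge c\rho_*^{2k}.$$
Use the second bound on $[0,j]$ and the first on $[j,k]$. By (1), for each $0\le j\le k$, the event $c\le\rho_*^{j-k/2}Y_k\le C$ has probability at least $c\rho_*^{2j}$. Each such event contributes at least $c\rho_*^k$ to $\mathbb EY_k^2$, and only boundedly many can occur together. Thus $\mathbb EY_k^2\ge ck\rho_*^k$, which contradicts (2) for large $k$. □

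For $k\ge1$, put $h_t^{(k)}=\alpha_0\sum_{j<k}G(t-j,t)$ and $\varepsilon_t^{(k)}=(h_t^{(k)})^{1/2}v_t$. These depend only on $v_{t-k+1},\dots,v_t$. By (3) and Lemma 2(1),
$$h_{t-k}G(t-k,t)\le h_t-h_t^{(k)}\le Kh_{t-k}G(t-k,t).\tag{10}$$
In particular,
$$\mathbb E(\varepsilon_t-\varepsilon_t^{(N)})^2\le\mathbb E(h_t-h_t^{(N)})\le CT^{-2}.\tag{11}$$
We also use the following consequence of (A4). If $Y\ge0$ is independent of $h_0$, then
$$\Pr(h_0Y>x)\le Cx^{-\tau}\mathbb EY^\tau,\qquad x>0.\tag{12}$$

**Lemma 3.** *For every $k\ge1$, $U_k=D_k+W_k$ with $\mathbb E|D_k|\le Cs_k$ and $\mathbb EW_k^2\le CT$. Hence $\mathbb E|U_k|\le Cw_k$.*

*Proof.* Let $W_k=\sum_t\varepsilon_t^{(k)}\varepsilon_{t-k}$. Its terms are martingale differences with independent factors, so $\mathbb EW_k^2\le T\sigma^4$. The terms $X_t$ of $D_k=U_k-W_k$ are also martingale differences. By (10),
$$|X_t|\le K^{1/2}h_{t-k}\,G(t-k,t)^{1/2}|v_{t-k}v_t|.$$
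Split off the first step of $G$ by Lemma 2(1), and use $\mathbb Ev_0^4<\infty$. Then (12) gives $\Pr(|X_t|>x)\le C\rho_*^kx^{-\tau}$.

Truncate $X_t$ at $s_k$ and centre both parts conditionally. Bounding the small part in $L^2$ and the large part in $L^1$ yields
$$\mathbb E|D_k|\le C(T\rho_*^ks_k^{2-\tau})^{1/2}+CT\rho_*^ks_k^{1-\tau}\le Cs_k.\qquad\square$$

## Appendix C. Probability Bounds

**Proposition 1** (Kolmogorov–Rogozin inequality; Rogozin, 1961). *Suppose that each of $\nu$ independent random variables gives probability at most $1-a$ to every closed interval of a given length. Then their sum gives probability at most $C(a\nu)^{-1/2}$ to every such interval, where $C$ is universal.*

The main estimate is a lower bound that matches Lemma 3, uniformly in the lag.

**Lemma 4.** *Let $k\ge1$ satisfy $s_k\ge T^{1/2}$, and let $f_1,\dots,f_N$ be real numbers with $f_k=1$. For $x\ge N^{-3}$,*
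$$\Pr\Big(\Big|\sum_{j=1}^Nf_jU_j\Big|\le xs_k\Big)\le Cx^{\tau/2},$$
*where $C$ does not depend on $k$, $f$ or $x$.*

*Proof.* We may take $x\le1$. By (A3), there are $\delta\in(0,1)$ and a set $\mathcal G\subset[\delta,\infty)$ with $\Pr(|v_0|\in\mathcal G)>0$ such that, given any value of $|v_0|$ in $\mathcal G$, each sign has probability at least $\delta$. Put
$$\ell=xs_k/\delta^2,\qquad q=\rho_*^k\ell^{-\tau}=\delta^{2\tau}x^{-\tau}/T,\qquad\Lambda=\ell^\tau\rho_*^k.$$
Since $s_k\ge T^{1/2}$, we have $k\le N$ and
$$\Lambda\ge x^\tau T\rho_*^{2k}\ge N^{-6}T^{\tau-1}.\tag{13}$$
Consider the events
$$E_t=\{|v_t|\in\mathcal G,\ |v_{t+k}|\in\mathcal G,\ h_t^{(N)}G(t,t+k)^{1/2}>\ell\}.$$
By (10), $h_{t+k}\ge h_tG(t,t+k)$, so $|\varepsilon_t\varepsilon_{t+k}|>xs_k$ on $E_t$. We show that many well-separated $E_t$ occur, and then randomize signs.

*Step 1: one event.* By (12), $\Pr(E_0)\le Cq$. Since $h_0^{(N)}\ge\alpha_0$, (A4) and (11) give
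$$\Pr(h_0^{(N)}>u)\ge c\min(1,u^{-\tau})-CT^{-2},\qquad u>0.$$
Also $G(0,k)\ge\pi_1G(1,k)$. The variables $Y=\ell^{-\tau}\{\pi_1G(1,k)\}^{\tau/2}$, $h_0^{(N)}$, $v_0$ and $v_k$ are independent. Using $\min(1,Y)\ge Y-Y^2$ and $\rho(\tau)=1$, we get
$$\Pr(E_0)\ge c(\mathbb EY-\mathbb EY^2)-CT^{-2}\ge cq-Cq/\Lambda-CT^{-2}.$$
By (13) and $q\ge c/T$, it follows that $\Pr(E_0)\asymp q$.

*Step 2: two events.* Let $1\le j\le N$. By (10), $E_j\subset E'\cup E''$, where
$$E'=\{h_j^{(j)}G(j,j+k)^{1/2}>\ell/2\},\qquad E''=\{Kh_0G(0,j)G(j,j+k)^{1/2}>\ell/2\}.$$
The event $E'$ depends only on $v_1,v_2,\dots$ and has probability at most $Cq$. By (12), the Cauchy–Schwarz inequality and $\rho(\tau)=1$,
$$\Pr(E_0\cap E')\le C\ell^{-\tau}\mathbb E[G(0,k)^{\tau/2}1_{E'}]\le C\ell^{-\tau}q^{1/2}=Cq\Lambda^{-1/2}.$$

On $E_0\cap E''$, taking a geometric mean gives $h_0Y'>c\ell$, where
$$Y'=G(0,k)^{1/4}G(0,j)^{1/2}G(j,j+k)^{1/4}.$$
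Split the factors at times $j$ and $k$. Lemma 2 gives
$$\mathbb E(Y')^\tau\le C\{\rho(3\tau/4)\rho(\tau/4)\}^{\min(j,k)}\rho_*^{|j-k|}\le C\rho_*^k\max(\vartheta,\rho_*)^j.$$
Thus $\Pr(E_0\cap E'')\le Cq\max(\vartheta,\rho_*)^j$. By (13) and Lemma 2(4),
$$\sum_{j=1}^N\Pr(E_0\cap E_j)\le Cq.$$

*Step 3: separated events.* In a block of $N$ consecutive times, the number of events $E_t$ that occur has mean at least $cNq$ and second moment at most $CNq$. At least one therefore occurs with probability at least $cNq$.

Use the blocks $\{4iN+1,\dots,4iN+N\}$, $0\le i<\lfloor T/(4N)\rfloor$. Their events depend on disjoint sets of the $|v_t|$. The number $\nu$ of blocks in which an event occurs is therefore binomial, with $\mathbb E\nu\ge cTq\ge cx^{-\tau}$. In each such block, select the first $t$ for which $E_t$ occurs, and form the pair $(t,t+k)$. These pairs lie in $[1,T]$, and distinct pairs are more than $N$ apart.

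*Step 4: signs.* Condition on all the $|v_t|$, which fixes the pairs and all the $|\varepsilon_t|$. Condition also on the signs outside the pairs. No term of $\sum_{j\le N}f_jU_j$ involves two different pairs. This sum is therefore a constant plus $\nu$ independent variables of the form
$$A\varsigma\varsigma'+B\varsigma+B'\varsigma',$$
where $\varsigma,\varsigma'$ are the two signs of a pair and $A=|\varepsilon_t\varepsilon_{t+k}|>xs_k$.

The alternating sum of the four possible values is $4A$, so two of them differ by at least $2A$. Each sign pattern has probability at least $\delta^2$. Proposition 1 applies to intervals of length $2xs_k$, and bounds the conditional probability by $C(1+\nu)^{-1/2}$. Finally, a binomial variable satisfies $\mathbb E(1+\nu)^{-1}\le1/\mathbb E\nu$, and Jensen's inequality gives the result. □

**Lemma 5.** *The common factor satisfies:*

1. *$\sum_{k=1}^N|\widehat c_k|=O_p(T^{1/\tau-1})$;*
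2. *$\sum_{j\notin S_T}(\beta_j^*)^2=O_p(a_T/T)$;*
3. *$\sum_{j\in S_T}\min\{1,\,a_TT^{-1}(\beta_j^*)^{-2}\}=O_p(1)$.*

*Proof.* The normal equations for $(\widehat c_k)_{k=1}^N$ have right side $(U_k)_{k=1}^N$ and matrix $U_0I+\Delta$, where $\mathbb E|\Delta_{jk}|\le Cw_{|j-k|}$. Off the diagonal this follows from Lemma 3 and stationarity. On the diagonal only $2N$ boundary terms remain.

Use the norm $\max_k|u_k|/w_k$ on $\mathbb R^N$. The right side has norm $O_p(N)$. By (5), the operator norm of $\Delta$ is at most
$$\sum_{j,k}|\Delta_{jk}|w_k/w_j=O_p(N^2T^{1/\tau})=o_p(U_0).$$
A Neumann series gives
$$\max_{1\le k\le N}|U_0\widehat c_k-U_k|/w_k=O_p(N^3T^{1/\tau-1}).\tag{14}$$
Part 1 follows from (14) and Lemma 3. Next, with sums over $H-q_0<k\le N$,
$$U_0^2\sum\widehat c_k^2\le3\Big(\sum|D_k|\Big)^2+3\sum W_k^2+o_p(1)\sum w_k^2=O_p(s_H^2+NT)=O_p(Ta_T).$$
The entries of $\beta^*$ outside $S_T$ are zero or are fixed finite filters of these $\widehat c_k$. This proves part 2.

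For part 3, let $f(L)=\sum_if_iL^i$ be one of $\phi,\theta_1,\dots,\theta_r$. The lags $k\le q_0$ contribute a bounded amount. For $q_0<k\le H$, the corresponding entry of $\beta^*$ is $\pm\sum_if_i\widehat c_{k-i}$. Put $Z_k=\sum_if_iU_{k-i}$. Dividing by a non-zero coefficient of $f$ and applying Lemma 4 gives
$$\Pr(|Z_k|\le xs_k)\le Cx^{\tau/2},\qquad x\ge N^{-3}.$$
With probability tending to one, $|Z_k|>N^{-3}s_k$ for all these $k$. Since $w_{k-i}\le Cs_k$, (14) then gives $U_0|\sum_if_i\widehat c_{k-i}|\ge|Z_k|/2$ for all of them, again with probability tending to one.

By (5), it remains to bound $\sum_k\min(1,s_H^2/Z_k^2)$. Taking $x=\max\{(s_H/s_k)^{1/2},N^{-3}\}$ yields
$$\mathbb E\min(1,s_H^2/Z_k^2)\le C(s_H/s_k)^{\tau/4}+CN^{-3\tau/2}+s_H/s_k.$$
Since $s_H/s_k=\rho_*^{(H-k)/\tau}$ and $H\le N$, the sum over $k\le H$ is bounded. □

**Lemma 6.** *The design and the filtered errors satisfy:*

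1. *$\|T^{-1}\sum_tx_tx_t'-\Sigma\|_\infty=o_p(1)$;*
2. *there is $R_T=O_p(1)$ such that, for all $u\in\mathbb R^n$,*
$$\Big(u'\sum_tx_te_t\Big)^2\le\sigma^2Ta_T\{0.7\,|\operatorname{supp}(u)\setminus S_T|+R_T\}\,u'\Sigma u.$$

*Proof.* Write $x_t=\sum_{k\ge1}\gamma_k\varepsilon_{t-k}+\zeta_t$, where $\zeta_t$ is a linear filter of $z_t$ and $\max_j\sum_k|\gamma_{kj}|\le C$. Define
$$\bar x_t=\sum_{k>N}\gamma_k\varepsilon_{t-k}+\zeta_t,\qquad M=\sum_t\bar x_t\varepsilon_t^{(N)},\qquad V=\sum_tP_t\bar x_t\bar x_t',$$
where $P_t=h_t^{(N)}(v_t^2+2)/3$. The variable $P_t$ is independent of $\bar x_t$, and $\bar x_t$ is uncorrelated with $x_t-\bar x_t$. Hence $\mathbb EV\preceq\sigma^2T\Sigma$.

*Step 1: sample second moments.* We use the coupling of Wu (2005). For a stationary causal function $X_t$ of the innovations $(v_t,\eta_t)$, let $X_t^\dagger$ be its value when $(v_0,\eta_0)$ is replaced by an independent copy. Put $\Theta_d(X)=\sum_{j\ge0}\|X_j-X_j^\dagger\|_d$. Decomposition into martingale projections and the inequality of von Bahr and Esseen (1965) give
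$$\Big\|\sum_{t=1}^T(X_t-\mathbb EX_t)\Big\|_d\le CT^{1/d}\Theta_d(X),\qquad1<d\le2.\tag{15}$$

Choose $d\in(1,\tau)$ with $\xi<(d-1)/(d+1)$. By (3) and (10), the coupling changes both $h_j$ and $h_j^{(N)}$ by at most $C\rho(d)^{j/d}$ in $L^d$. Thus $\Theta_{2d}(\varepsilon)+\Theta_d(P)\le C$. By (A2) and summability of the filters, every coordinate of $x_t$ and $\bar x_t$ has $\Theta_{2d}\le C$. Hölder's inequality gives $\Theta_d\le C$ for the product of two coordinates.

The same bound holds for $P_t\bar x_{ti}\bar x_{tj}$, because $(P_t,P_t^\dagger)$ is independent of $(\bar x_t,\bar x_t^\dagger)$. Apply (15) to each entry, sum along rows, and take the maximum over rows. This gives
$$\Big\|\frac1T\sum_tx_tx_t'-\Sigma\Big\|_\infty+\frac1T\|V-\mathbb EV\|_\infty=O_p(n^{1+1/d}T^{1/d-1})=o_p(1),$$
which proves part 1. Fix $\delta\in(0,1)$ with $2\xi(1+\delta)/(1-\delta)\le2/3$. The event $\mathcal E=\{V\preceq(1+\delta)\sigma^2T\Sigma\}$ has probability tending to one.

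*Step 2: reduction to $M$.* The residuals $e_t$ are orthogonal in sample to $\varepsilon_{t-1},\dots,\varepsilon_{t-N}$. Therefore
$$\sum_tx_te_t-M=\sum_t\bar x_t(\varepsilon_t-\varepsilon_t^{(N)})-\sum_{k=1}^N\widehat c_k\sum_t\bar x_t\varepsilon_{t-k}.$$
By (11), the first term has $\ell_1$ norm $O_p(n)$. Lemma 3 and exogeneity give $\mathbb E|\sum_t\bar x_{tj}\varepsilon_{t-k}|\le Cw_{N-k}$. By (14), $\max_k|\widehat c_k|/w_k=O_p(N/T)$. With (5), we obtain
$$\Big|\sum_tx_te_t-M\Big|_1=O_p(nN^2T^{1/\tau-1/2})=o_p(T^{1/2}).\tag{16}$$

*Step 3: all subsets.* We use the inequality $e^{x-x^2/6}\le1+x+x^2/3$, as in Delyon (2009). It holds because $\log(1+x+x^2/3)-x+x^2/6$ vanishes at zero and has derivative $x^3/\{9(1+x+x^2/3)\}$.

Applied conditionally to the increments of the martingale $u'M$, it gives $\mathbb E\exp(u'M-u'Vu/2)\le1$ for every fixed $u$. With $\Omega=(1+\delta)\sigma^2T\Sigma$, it follows that
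$$\mathbb E[e^{u'M}1_{\mathcal E}]\le e^{u'\Omega u/2}.$$
For a subset $B$, put $\chi_B=M_B'\Omega_{BB}^{-1}M_B$. Integrating over $u_B\sim\mathsf N(0,(1-\delta)\Omega_{BB}^{-1})$, with $u_{B^c}=0$, gives $\mathbb E[e^{(1-\delta)\chi_B/2}1_{\mathcal E}]\le\delta^{-|B|/2}$. Hence
$$\mathbb E\Big[1_{\mathcal E}\sum_{B\supseteq S_T}n^{-|B\setminus S_T|}e^{(1-\delta)\chi_B/2}\Big]\le\delta^{-|S_T|/2}\Big(1+\frac{\delta^{-1/2}}n\Big)^n\le e^{CN}.$$
By Markov's inequality and $\log n\le\xi\log T$, with probability tending to one,
$$M_B'\Sigma_{BB}^{-1}M_B\le\sigma^2T\{\tfrac23|B\setminus S_T|\log T+CN\}\qquad\text{for all }B\supseteq S_T.$$
Take $B=S_T\cup\operatorname{supp}(u)$. Part 2 follows from the Cauchy–Schwarz inequality, (16), $a_T\ge\log T$ and $2/3<0.7$. □
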